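# A Random-Walk Proof of Completeness for Propositional Temporal Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of axiomatic completeness for propositional linear-time temporal logic (PTL) with the operators *next* and *eventually*, over finite and infinite time together. We walk at random among the consistent atoms of a formula and show that the result is almost surely a model. If an eventuality could fail with positive probability, the atoms where this probability is greatest would form a set to which the induction axiom applies. This argument replaces the witness paths and fair scheduling of the usual proofs.

The axiom system is that of Moszkowski's interval-based analysis of PTL, together with three principles which that analysis treats as derivable. We show that the system as printed is incomplete, so some addition is necessary. Using classical arguments, we also recover his small model bounds and an exponential-time decision procedure, and we extend the results to *until*.

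## 1 Introduction

Temporal logic has been a standard language for describing computations since Pnueli's work [16]. Three basic facts about its propositional linear-time version are that it has a complete axiom system, that satisfiable formulas have small models, and that satisfiability is decidable. Lichtenstein and Pnueli [14] give a reference treatment using tableaux. Moszkowski [15] obtains all three for finite and infinite time by reducing formulas to normal forms and analysing these in Interval Temporal Logic.

We reprove this combined result as Theorem 14. Let $X$ be a formula built with *next* and *eventually*, having $n$ variables and temporal subformulas in all, of which $k$ are eventualities. Then $X$ is consistent in the system of Section 8 iff it is satisfiable. In that case it has a finite model of length less than $2^n$, or an ultimately periodic model with initial part shorter than $2^n$ and period at most $(k+1)2^n$. Satisfiability can be decided in exponential time.

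Here is the idea. An *atom* assigns truth values to the subformulas of $X$, and a model is sought among sequences of atoms in which neighbours are compatible. The only obstacle is that a sequence may assert "eventually $Y$" forever without reaching $Y$. Choose each successor at random and consider the atoms from which this failure is most likely. The failure probability at such an atom is the average of those at its successors. An average can attain the maximum only if every term does, so the walk cannot leave these atoms. The induction axiom then proves that they never lead to $Y$, and so they did not assert "eventually $Y$" after all.

The simplification we claim concerns completeness, whose proof consists of Lemmas 4, 12 and 13 and Theorem 5. Our arguments for small models and decidability are classical. They are included in full so that the whole theorem is proved without quoting any result about temporal logic.

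### Structure of Presentation

Section 2 discusses earlier proofs and Section 3 fixes the logic. Section 4 introduces viable sets of atoms, and Section 5 obtains random models from them. Sections 6 and 7 treat small models and the decision procedure; a reader interested only in completeness can omit both. Section 8 gives the axiom system and Section 9 proves the main theorem. Section 10 covers extensions, and Section 11 assesses what has been saved.

## 2 Background

Gabbay, Pnueli, Shelah and Stavi [6] proved completeness for infinite time. Later proofs use filtration (Goldblatt [8], Ghilardi and van Gool [7]), tableaux and related graphs (Lichtenstein and Pnueli [14], Kröger and Merz [11]) or games (Lange and Stirling [12]). Campbell and Greenberg [3] adapt the proof in [11] to finite time.

The simplest earlier proof we know for finite and infinite time together is Pucella's [18]. It adapts one by Halpern, van der Meyden and Vardi [9] and follows the method of Kozen and Parikh [10]. It forms a finite graph of consistent atoms and shows that each eventuality has a witnessing path. It then extends a path repeatedly to discharge the obligations of each position in turn, and passes to the limit. We keep two ideas from this tradition: consistent atoms, and applying induction to a disjunction of them. We replace the part concerning paths.

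Several other ingredients are borrowed. Our transition relation is the usual tableau relation on elementary subformulas, as in [2]. The decision procedure is Pratt's elimination method [17]. The shortening of models follows Sistla and Clarke [19] and also appears in [15].

The fact that random walks behave fairly is well known. Lehmann and Shelah [13] prove completeness for probabilistic temporal logics whose models are stochastic systems, and Courcoubetis and Yannakakis [4] analyse temporal formulas on finite Markov chains. Our Lemma 4 could be deduced from the recurrence theory of such chains. We instead prove it directly by the textbook maximum principle for harmonic functions [5]. The contribution is the observation that this principle produces exactly the hypothesis of the induction axiom. We do not know of an earlier completeness proof for PTL which uses it.

## 3 Overview of PTL

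### 3.1 Syntax of PTL

Formulas are built from propositional variables and $\mathit{true}$ using $\neg$, $\vee$, $\bigcirc$ (strong next) and $\Diamond$ (eventually). The connectives $\wedge$, $\supset$ and $\equiv$ are the usual abbreviations. We also put

$$\Box Y := \neg\Diamond\neg Y,\qquad \odot Y := \neg{\bigcirc}\neg Y \ \text{ (weak next)},$$
$$\mathit{empty} := \neg{\bigcirc}\mathit{true},\qquad \mathit{finite} := \Diamond\,\mathit{empty}.$$

A *state formula* has no temporal operators. The letters $w,\eta,\theta$ denote state formulas. A *one-step formula*, denoted $T$, is a Boolean combination of formulas $w$ and $\bigcirc w$.

### 3.2 Semantics of PTL

A *state* assigns truth values to the variables. An *interval* $\sigma=\sigma_0\sigma_1\ldots$ is a nonempty finite or infinite sequence of states. The *length* of a finite interval is one less than its number of states. Boolean connectives have their usual meaning, and:

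- $\sigma\models p$ iff $p$ is true in $\sigma_0$;
- $\sigma\models\bigcirc Y$ iff $\sigma$ has a second state and $\sigma_1\sigma_2\ldots\models Y$;
- $\sigma\models\Diamond Y$ iff some suffix of $\sigma$, possibly $\sigma$ itself, satisfies $Y$.

A *model* of a formula is an interval satisfying it. A formula is *satisfiable* if it has a model, and *valid* if every interval is a model.

## 4 Atoms and Transitions

Fix a formula $X$. Its *elementary* subformulas are its variables and its subformulas of the forms $\bigcirc Y$ and $\Diamond Y$. Let $n$ be their number, and let $k$ be the number of the form $\Diamond Y$.

**Definition 1 (Atoms).** An *atom* is a conjunction, in a fixed order, containing exactly one of $Y$ and $\neg Y$ for each elementary subformula $Y$.

There are $2^n$ atoms. Every subformula $Y$ of $X$ is a Boolean combination of elementary ones, so an atom $\alpha$ gives it a truth value $\alpha[Y]$. According to this value, either $\alpha\supset Y$ or $\alpha\supset\neg Y$ is a tautology.

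To handle finite time, we add a symbol $\mathsf{end}$, which is not an atom, and let $\mathsf{end}[Y]$ be false for every $Y$.

**Definition 2 (Transitions).** Let $\alpha$ be an atom and $\beta$ an atom or $\mathsf{end}$. We write $\alpha\to\beta$ if

$$\alpha[\bigcirc Y]=\beta[Y]\qquad\text{and}\qquad\alpha[\Diamond Y]=\alpha[Y]\vee\beta[\Diamond Y]\tag{1}$$

for all subformulas $\bigcirc Y$ and $\Diamond Y$ of $X$, respectively.

**Definition 3 (Closed and Viable Sets).** Let $S$ be a set of atoms. The *successors* of $\alpha\in S$ are those $\beta\in S\cup\{\mathsf{end}\}$ with $\alpha\to\beta$. A set $C\subseteq S$ is *closed* in $S$ if it contains all successors of its members. In particular, $\mathsf{end}$ is then not a successor of any member. The set $S$ is *viable* if the following hold:

- **(V1)** Every member of $S$ has a successor.
- **(V2)** For every subformula $\Diamond Y$ and every $C$ closed in $S$, if $Y$ is false throughout $C$, then so is $\Diamond Y$.

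For example, let $X$ be $\Diamond p$, and consider the atoms $\alpha=p\wedge\Diamond p$ and $\beta=\neg p\wedge\Diamond p$. In the set $\{\alpha,\beta\}$, the successors of $\alpha$ are $\alpha$, $\beta$ and $\mathsf{end}$, and those of $\beta$ are $\alpha$ and $\beta$. This set is viable, whereas $\{\beta\}$ violates (V2). The sequence $\beta\beta\beta\ldots$ obeys (1) but never reaches $p$. A random walk follows it with probability zero.

## 5 Random Models for Viable Sets

Let $S$ be viable. The *random walk* from $\alpha\in S$ starts with $\alpha_0=\alpha$ and repeatedly draws a successor of the current atom uniformly at random. This is possible by (V1). It stops if $\mathsf{end}$ is drawn. The outcome is a finite or infinite sequence of atoms $\alpha_0\alpha_1\ldots$, in which we do not include $\mathsf{end}$.

The next lemma is the centre of the proof.

**Lemma 4.** *For every subformula $\Diamond Y$, the random walk from any atom of $S$ almost surely satisfies*

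$$\alpha_0[\Diamond Y]=\bigvee_i\alpha_i[Y].\tag{2}$$

*Proof.* Let $e(\alpha)$ be the probability that (2) fails for the walk from $\alpha$, and put $e(\mathsf{end})=0$. Suppose the maximum of $e$ is positive, and let $C\subseteq S$ be the set where it is attained.

Take $\alpha\in C$. Then $\alpha[Y]$ is false, since otherwise both sides of (2) are true by (1). Hence, again by (1), neither side of (2) changes when we pass from $\alpha$ to the successor drawn. If that successor is $\mathsf{end}$, both sides are false. So $e(\alpha)$ is the average of $e(\beta)$ over the successors $\beta$ of $\alpha$. As $e(\alpha)$ is the maximum, all these successors lie in $C$.

Thus $C$ is closed and $Y$ is false throughout $C$. For a walk starting in $C$, the left side of (2) is false by (V2). The right side is false because the walk stays in $C$. So $e$ vanishes on $C$, a contradiction. ∎

**Theorem 5.** *If $S$ is viable and $\alpha[X]$ is true for some $\alpha\in S$, then $X$ is satisfiable.*

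*Proof.* Run the walk from $\alpha$. Given $\alpha_0,\ldots,\alpha_i$, its continuation is a random walk from $\alpha_i$. A countable union of null events is null, so almost surely (2) holds for every suffix and every subformula $\Diamond Y$. Fix such an outcome, and let the state $\sigma_i$ give each variable $p$ of $X$ the value $\alpha_i[p]$.

The values $\alpha_i[Y]$ now obey the clauses defining satisfaction. This holds for variables and Boolean connectives by construction, for $\bigcirc$ by (1), including at a last position, and for $\Diamond$ by (2). Induction on the subformula $Y$ therefore shows that $\sigma_i\sigma_{i+1}\ldots\models Y$ iff $\alpha_i[Y]$ is true. In particular, $\sigma\models X$. ∎

## 6 Small Models

We now shorten a given model. Fix a finite set $V$ containing the variables under discussion, regard states as assignments to $V$, and put $N=2^{|V|}$. A state *recurs* in an interval if it occurs there infinitely often.

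**Definition 6 (Small Intervals and Reroutings).** An interval $\tau$ is *$(N,m)$-small* if either it is finite with length less than $N$, or it is infinite and there are $\ell<N$ and $1\le d\le mN$ with $\tau_{i+d}=\tau_i$ for all $i\ge\ell$.

We call $\tau$ a *rerouting* of $\sigma$ if:

- they have the same first state;
- both are infinite, or both are finite with the same last state;
- every pair of consecutive states of $\tau$ occurs consecutively in $\sigma$;
- every state recurring in $\tau$ recurs in $\sigma$.

A one-step formula $T$ depends only on the current state and the next one, or on the absence of a next one. Hence $\Box T\wedge w$ passes from an interval to each of its reroutings.

**Lemma 7.** *Let $\theta_1,\ldots,\theta_m$ be state formulas, with $m\ge1$. Every interval $\sigma$ has an $(N,m)$-small rerouting in which each $\theta_j$ that holds infinitely often in $\sigma$ still does so.*

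*Proof.* If a state occurs twice in a finite sequence, delete everything after the first occurrence, up to and including the second. Repeating this *shortens* the sequence to at most $N$ states. It keeps the first and last states and creates no new consecutive pairs. This settles the case of finite $\sigma$.

For infinite $\sigma$, choose recurring states $s_1,\ldots,s_m$, with $s_j$ satisfying $\theta_j$ whenever possible. Beyond all occurrences of nonrecurring states, choose positions $i_1<\cdots<i_{m+1}$ carrying $s_1,\ldots,s_m,s_1$. Shorten the prefix $\sigma_0\ldots\sigma_{i_1}$ and each of the $m$ blocks $\sigma_{i_j+1}\ldots\sigma_{i_{j+1}}$. The shortened prefix, followed by the shortened blocks repeated cyclically, is the required interval. ∎

Parts (a) and (b) of the next theorem are the bounds of [15] for finite-time and infinite-time *transition configurations*. Part (c) is its bound for *invariant configurations*.

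**Theorem 8.** *Suppose all formulas below have their variables in $V$.*

*(a) If $\Box T\wedge w\wedge\mathit{finite}$ is satisfiable, it has a model of length less than $N$.*

*(b) Let $L$ be a conjunction of $m$ implications $\eta\supset\Diamond\theta$. If $\Box T\wedge w\wedge\Box{\bigcirc}\Diamond L$ is satisfiable, it has an $(N,m+1)$-small model.*

*(c) Let $I$ be a conjunction of $m$ equivalences $r\equiv\Diamond\theta$ and any number of equivalences $r\equiv T$, whose left sides are variables. If $\Box I\wedge w$ is satisfiable, it has an $(N,m+1)$-small model.*

In (b), Moszkowski uses a variant of $\Diamond$ which ignores a last state. This makes no difference, since all models in (b) are infinite.

*Proof.* In each case let $\sigma$ be a model. Part (a) is immediate from Lemma 7.

(b) Some state $s$ begins infinitely many suffixes of $\sigma$ satisfying $L$. Apply Lemma 7 to the $m$ formulas $\theta$ and a formula describing $s$, obtaining $\tau$. If an antecedent $\eta$ is true in $s$, the corresponding $\theta$ holds infinitely often in $\sigma$, and hence in $\tau$. So each of the infinitely many suffixes of $\tau$ beginning with $s$ satisfies $L$.

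(c) Apply Lemma 7 to the $m$ formulas $\theta$ and $\mathit{true}$, obtaining $\tau$. Only the equivalences $r\equiv\Diamond\theta$ need checking. For each of them, $\sigma$ satisfies $\Box(r\equiv(\theta\vee\bigcirc r))$, and so does $\tau$. Working backwards from an occurrence of $\theta$ shows that $\Diamond\theta\supset r$ holds throughout $\tau$.

Conversely, suppose $r$ holds at some position of $\tau$ and $\theta$ is false from there on. Then $\tau$ is infinite and $r$ remains true, so $r$ holds in a state recurring in $\tau$, and hence in $\sigma$. Therefore $\theta$ holds infinitely often in $\sigma$, and hence in $\tau$. This is a contradiction. ∎

**Corollary 9.** *If $X$ is satisfiable, it has a $(2^n,k+1)$-small model.*

*Proof.* Name each subformula $Z$ of the form $\bigcirc Y$ or $\Diamond Y$ by a fresh variable $r_Z$. There are now $n$ variables. Obtain $w_Y$ from $Y$ by replacing its outermost temporal subformulas by their names. Let $I$ be the conjunction of the equivalences $r_{\bigcirc Y}\equiv\bigcirc w_Y$ and $r_{\Diamond Y}\equiv\Diamond w_Y$.

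A model of $X$ becomes a model of $\Box I\wedge w_X$ when each name is given the values of its formula. Conversely, induction on $Y$ shows that $Y\equiv w_Y$ holds throughout any model of $\Box I$. Now apply Theorem 8(c). ∎

## 7 A Decision Procedure

Start with the set $S$ of all atoms. Apply the following steps until neither changes $S$:

1. Delete the atoms having no successor in $S\cup\{\mathsf{end}\}$.
2. For a subformula $\Diamond Y$, find the largest set $C$ closed in $S$ on which $Y$ is false. Delete from $S$ the members of $C$ which make $\Diamond Y$ true.

To find $C$, start with the members of $S$ making $Y$ false, and repeatedly discard those with a successor outside the remaining set.

**Theorem 10.** *The procedure computes the largest viable set $S^*$, in time $2^{O(n)}$ times a polynomial in the size of $X$.*

*Proof.* The final set is viable, since otherwise a step would delete something. Suppose a viable set $S'$ is contained in the current $S$. Step 1 deletes no member of $S'$, by (V1). In step 2, the set $C\cap S'$ is closed in $S'$, so no member of $S'$ is deleted, by (V2). Thus $S'\subseteq S^*$. There are at most $2^n$ deletions, and each takes time polynomial in $2^n$ and the size of $X$. ∎

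Theorem 14 will show that $X$ is satisfiable iff some member of $S^*$ makes it true. Sets of atoms are Boolean functions of $n$ variables, and (1) between atoms is a Boolean function of $2n$ variables. Both steps need only Boolean operations, quantification and renaming. They can therefore be carried out on Binary Decision Diagrams [1], like the procedure in [15].

## 8 Axiom System for PTL

The axioms and rules are as follows, for arbitrary formulas $Y$ and $Z$.

| | Axioms | | Inference rules |
|---|---|---|---|
| T1 | $\Box(Y\supset Z)\supset(\Box Y\supset\Box Z)$ | R1 | Infer any tautology |
| T2 | $\bigcirc Y\supset\odot Y$ | R2 | From $Y\supset Z$ and $Y$, infer $Z$ |
| T3 | $\bigcirc(Y\supset Z)\supset(\bigcirc Y\supset\bigcirc Z)$ | R3 | From $Y$, infer $\Box Y$ |
| T4 | $\Box Y\supset(Y\wedge\odot\Box Y)$ | R4 | From $Y\supset Z$, infer $\bigcirc Y\supset\bigcirc Z$ |
| T5 | $\Box(Y\supset\odot Y)\supset(Y\supset\Box Y)$ | | |
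| T6 | $\bigcirc(Y\vee Z)\supset(\bigcirc Y\vee\bigcirc Z)$ | | |
| T7 | $\Box\neg Y\equiv\neg\Diamond Y$ | | |

A formula is *consistent* if its negation is not a theorem. We write $Y\vdash Z$ to mean that $Y\supset Z$ is a theorem, and use R1 and R2 without comment.

The system is sound. Each axiom is valid directly from the semantics, with T5 requiring induction on positions. The rules preserve validity because suffixes of intervals are intervals.

**Remark 11.** The system printed in [15, Section 10] consists of T1–T5 and R1–R3. The proof there also uses T6 and R4, which belong to its system for *next* and are asserted to be derivable, and it uses T7 as a theorem. So we assume nothing beyond what that proof uses.

Some addition is necessary. Interpret formulas as subsets of $\{0,1\}$, with the usual Boolean operations. Let $\Diamond Y$ denote the same set as $Y$. Let $\bigcirc Y$ denote $\{0,1\}$ if $Y$ does, and $\emptyset$ otherwise. Then $\Box Y$ denotes the same set as $Y$, and $\odot Y$ denotes $\{0,1\}$ whenever $Y$ is nonempty. All instances of T1–T5 denote $\{0,1\}$, and R1–R3 preserve this property. But if $p$ denotes $\{0\}$, the valid formula $\bigcirc(p\vee\neg p)\supset(\bigcirc p\vee\bigcirc\neg p)$ denotes $\emptyset$. The printed system is therefore incomplete.

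We need two standard derivations.

**Lemma 12.** *For all formulas $A$ and $Y$:*

*(a) If $A\vdash\odot A$ and $A\vdash\neg Y$, then $A\vdash\neg\Diamond Y$.*

*(b) The formula $\Diamond Y\equiv(Y\vee\bigcirc\Diamond Y)$ is a theorem.*

*Proof.* (a) R3 and T5 give $A\vdash\Box A$. R3 and T1 give $\Box A\vdash\Box\neg Y$. Now use T7.

(b) Put $A=\neg Y\wedge\neg{\bigcirc}\Diamond Y$. We show that $A$ and $\neg\Diamond Y$ imply each other.

By T7 and T4, $\neg\Diamond Y\vdash\neg Y\wedge\neg{\bigcirc}\neg\Box\neg Y$. By T7 and R4, $\bigcirc\Diamond Y\vdash\bigcirc\neg\Box\neg Y$. Together these give $\neg\Diamond Y\vdash A$.

Applying R4 to the contrapositive gives $\bigcirc\neg A\vdash\bigcirc\Diamond Y$. Since $A\vdash\neg{\bigcirc}\Diamond Y$, we have $A\vdash\odot A$. Part (a) now gives $A\vdash\neg\Diamond Y$. ∎

## 9 Axiomatic Completeness

It remains to connect the axioms with Definition 3.

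**Lemma 13.** *The set $S$ of consistent atoms is viable.*

*Proof.* Let $\mathit{next}(\beta)$ be $\bigcirc\beta$ for an atom $\beta$, and let $\mathit{next}(\mathsf{end})$ be $\mathit{empty}$. For each subformula $Y$,

$$\mathit{next}(\beta)\vdash\bigcirc Y\ \text{ if }\beta[Y]\text{ is true},\qquad \mathit{next}(\beta)\vdash\neg{\bigcirc}Y\ \text{ otherwise}.$$

For atoms this follows from R4 and T2. For $\mathsf{end}$ it follows from $\bigcirc Y\vdash\bigcirc\mathit{true}$, given by R4. Together with Lemma 12(b), this shows that $\alpha\wedge\mathit{next}(\beta)$ is inconsistent whenever an equation in (1) fails.

The disjunction of all atoms is a tautology, so $\bigvee S$ is a theorem. By R4 and T6, $\bigcirc\mathit{true}\vdash\bigvee_{\beta\in S}\bigcirc\beta$. Hence the disjunction of $\mathit{next}(\beta)$ over $\beta\in S\cup\{\mathsf{end}\}$ is a theorem. For each $\alpha\in S$, we therefore have

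$$\alpha\ \vdash\ \bigvee\{\mathit{next}(\beta):\beta\text{ is a successor of }\alpha\}.\tag{3}$$

Since $\alpha$ is consistent, this disjunction is nonempty. That proves (V1).

For (V2), let $C$ be closed with $Y$ false throughout, and put $A=\bigvee C$. Then $A\vdash\neg Y$. By (3) and R4, $A\vdash\bigcirc A$, so $A\vdash\odot A$ by T2. Lemma 12(a) gives $A\vdash\neg\Diamond Y$. The members of $C$ are consistent, so they all make $\Diamond Y$ false. ∎

**Theorem 14 (Completeness, Small Models and Decidability).** *Let $X$ be a PTL formula with $n$ elementary subformulas, $k$ of them of the form $\Diamond Y$. The following are equivalent:*

*(a) $X$ is consistent in the system T1–T7, R1–R4.*

*(b) Some atom in $S^*$ makes $X$ true.*

*(c) $X$ is satisfied by a finite or infinite interval.*

*(d) $X$ has a $(2^n,k+1)$-small model.*

*Consequently every valid formula is a theorem, and satisfiability is decidable in exponential time.*

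*Proof.* (a)⇒(b): The formula $X$ is tautologically equivalent to the disjunction of the atoms making it true, so one of these is consistent. It lies in $S^*$ by Lemma 13 and Theorem 10.

(b)⇒(c) follows from Theorem 5, (c)⇒(d) is Corollary 9, and (d)⇒(a) is soundness.

If $Y$ is valid, then $\neg Y$ is unsatisfiable and hence inconsistent, so $Y$ is a theorem. Condition (b) is decidable in exponential time by Theorem 10. ∎

For completeness alone, apply Theorem 5 directly to the set in Lemma 13.

## 10 Some Additional Features

### 10.1 Finite Time and Infinite Time Separately

By Theorem 14, a formula $Y$ holds on all finite intervals iff $\mathit{finite}\supset Y$ is a theorem. It holds on all infinite intervals iff $\neg\mathit{finite}\supset Y$ is a theorem. Adding the axiom $\mathit{finite}$, or its negation, thus gives a sound and complete system for the corresponding class.

### 10.2 The Operator *until*

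Let $Y\,\mathcal U\,Z$ hold if some suffix satisfies $Z$ and all suffixes starting earlier satisfy $Y$. Add the usual axioms

$$Y\,\mathcal U\,Z\ \equiv\ Z\vee(Y\wedge\bigcirc(Y\,\mathcal U\,Z)),\qquad Y\,\mathcal U\,Z\ \supset\ \Diamond Z.$$

Count subformulas $Y\,\mathcal U\,Z$ as elementary, and include them in $k$. Add to (1) the equation

$$\alpha[Y\,\mathcal U\,Z]=\alpha[Z]\vee(\alpha[Y]\wedge\beta[Y\,\mathcal U\,Z]).$$

In (V2), also require $Y\,\mathcal U\,Z$ to be false on every closed set on which $Z$ is false, and extend step 2 of the decision procedure accordingly. Theorem 14 then holds, with three changes to the proofs.

- In Lemma 4, the right side of (2) becomes the statement that some $\alpha_i[Z]$ is true with $\alpha_j[Y]$ true for all $j<i$. At an atom of $C$, the formula $Z$ is false and $Y$ is true, since otherwise the two sides agree. The rest is unchanged.
- In Lemma 13, the first new axiom gives the new equation. For (V2), Lemma 12(a) gives $A\vdash\neg\Diamond Z$, and the second new axiom finishes the argument.
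- In Theorem 8(c), allow equivalences $r\equiv\eta\,\mathcal U\,\theta$, using the one-step formula $r\equiv(\theta\vee(\eta\wedge\bigcirc r))$. Once $r$ holds, this forces $\eta$ until the first occurrence of $\theta$. Such an occurrence exists by the same argument as before.

### 10.3 Past Time

Moszkowski [15, Section 13.2] treats bounded past time by a reduction to formulas without past operators. That reduction does not depend on how the future-time results are proved, and we do not repeat it.

## 11 Discussion

Compared with [15], the completeness proof needs no interval logic, no normal forms, no auxiliary variables and no separate completeness theorem for *next*. The interval representation theorems of [15] are bypassed, and we have not reproved them.

The more demanding comparison is with Pucella's proof [18], which rests on an eight-part lemma.

| Task | In [18] | Here |
|---|---|---|
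| Choice of formulas | Enlarged closure set | Subformulas only |
| Local properties of transitions | Lemma 2(a), (b), (d) | Lemma 13 |
| Use of induction | Within Lemma 2(c), (e) | Lemmas 12 and 13 |
| Paths witnessing eventualities | Lemma 2(c), (e) | Not used |
| One sequence meeting all obligations | Repeated extension and a limit, Lemma 2(f)–(h) | Lemma 4 |

The deductive work is essentially the familiar one, and the saving lies in obtaining the model. Our completeness proof uses no reachability relation, strongly connected components or record of pending obligations, and it treats finite and infinite sequences together. The price is the use of an infinite sequence of random choices, of which we need only conditioning on an initial segment and countable additivity. The model so obtained need not be periodic, which is why the size bounds still require the classical argument of Section 6.
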